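# Optimal topology and the cost of depth in noisy analogue neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Semenova, Larger and Brunner found that the output noise of an analogue neural network stays bounded with depth, and does not accumulate when the activation slope is below one. We determine how much of the *input* survives in their noise model. We optimize over all weights of strictly layered sigmoid networks whose absolute row sums are at most one.

First, without uncorrelated multiplicative noise, a symmetric network with uniform weights of two signs is exactly optimal for keeping two inputs distinguishable. This holds at every even width, every depth and every realization of the correlated noise.

Second, for their sigmoid with slope $s$ and independent, identically distributed layer gains $g$, we find the width needed to carry $k$ bits through $L$ layers. All four noise types are allowed, subject to an inequality between the uncorrelated intensities that their parameters satisfy for $s\ge0.92$. Under moment conditions on $g$, the width per bit is exponential in $L$, exponential in $\sqrt L$, or $L^{2/\kappa+o(1)}$, according as $\mathrm E\ln|sg|$ is negative, zero or positive. Here $\kappa>0$ solves $\mathrm E|sg|^{-\kappa}=1$. The power law is tight up to a constant for Gaussian gains, and arbitrary Boolean circuits can be run with the same exponent. With Gaussian gains and unrestricted weights, the width per bit is of order $L^2$.

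## I. Introduction

In an analogue deep neural network (DNN), every neuron is a physical device with a noisy output. Part of the noise is private to the neuron. Another part is shared by a whole layer, for instance through a common supply or pump. A designer needs to know how deep such a network can be, and which connections make it last longest.

Semenova, Larger and Brunner [1] studied additive and multiplicative noise, each either correlated or uncorrelated across a layer. They followed its variance through symmetric and trained DNNs. They found that the signal to noise ratio (SNR) does not fall below a limit as layers are added, and that noise stops accumulating when the activation slope is below one. They left open the accuracy limit imposed by noise and the identification of resilient architectures. Later work introduced pooling and ghost neurons, which suppress uncorrelated noise and correlated additive noise, respectively [2]. Further studies examined depth numerically [3] and gave sufficient numbers of components for replication schemes [4].

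A small variance, however, does not show that the output still depends on the input. The SNR of [1] divides the mean output by its standard deviation. It remains large when the network settles on a fixed point regardless of its input.

Several lines of work address the loss of the input itself. Limits valid for every design are known for noisy Boolean circuits [5] and for chains of noisy stages with general processing between them [6–8]. They do not involve the activation slope. Mean-field theory does involve the slope, but describes random weights [9]. Threshold theorems with polylogarithmic overhead assume independent noise [10]. To our knowledge, none of these results identifies an optimal noisy network or gives matching bounds on its width under a shared gain.

Here we do both, for strictly layered networks with normalized weights.

- Without uncorrelated multiplicative noise, a signed version of the symmetric network of [1] is exactly optimal for one bit. A scalar recursion then gives the best accuracy that any training can reach (Theorem 1).
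- With all four noise types, the information at the output is limited by the run of consecutive layers with the smallest total gain (Theorem 2).
- For the sigmoid of [1], this limit is attained under the conditions of Theorem 3. It yields three regimes for the cost of depth. The slopes recommended in [1] lie in the regime of exponential cost.
- In the polynomial regime, general computation has the same exponent as transmission (Theorem 4).

Two ideas come from elsewhere. The proof of Theorem 1 is an analytic form of reflection coupling [11,12]. Power-law lifetimes under shared fluctuations are known for particular population models [13] and as temporal Griffiths phases [14], and we use the classical fluctuation theory behind them [15,16]. What is new is that these laws bind every choice of weights, and that one explicit network attains them.

## II. Networks of noisy neurons

### A. Layered networks

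A network has layers $n=1,\dots,L$, and layer $n$ has $I_n\le N$ neurons. We call $N$ the width. Before noise, the first layer holds the input $\mathbf x_1=\mathbf u\in[0,1]^{I_1}$. Writing $\mathbf y_n$ for the noisy output of layer $n$, the next layer computes

$$x_{n+1,i}=f\Big(\sum_j W^{n+1}_{ij}y_{n,j}+b_{n+1,i}\Big).\tag{1}$$

The network is *normalized* if

$$\sum_j|W^n_{ij}|\le1\quad\text{for all }n,i.\tag{2}$$

The symmetric networks of [1] are normalized. A network with row sums at most $w$ becomes normalized when the factor $w$ is absorbed into the activation. Thus (2) only fixes the unit in which slope is measured.

The activation $f:\mathbb R\to[0,1]$ is continuously differentiable, nonconstant and *S-shaped*. This means that

$$h(t)=2f\big(\tfrac{1+t}2\big)-1$$

is odd, nondecreasing, and concave for $t\ge0$. The *slope* is $s=h'(0)=\max f'$. The logistic function is S-shaped after a shift. So is the sigmoid of [1],

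$$f(z)=\frac12+\frac{\alpha(z-\frac12)}{2\sqrt{1+\alpha^2(z-\frac12)^2}},\qquad h(t)=\frac{st}{\sqrt{1+s^2t^2}},\qquad s=\frac\alpha2.\tag{3}$$

### B. Four types of noise

The output of a neuron is

$$y_{n,i}=g_n\,(1+\sigma\xi^M_{n,i})\,x_{n,i}+a\,\xi^A_{n,i}+c_n.\tag{4}$$

The variables $\xi$ are independent standard Gaussians. In the notation of [1], $a^2=2D^U_A$ and $\sigma^2=2D^U_M$ are the uncorrelated additive and multiplicative intensities. We assume $a>0$.

The *gain* $g_n\ne0$ and the offset $c_n$ form the correlated noise. They are independent of the input and of the variables $\xi$. In [1] the offsets are Gaussian, and the gains are independent with law $\mathcal N(1,2D^C_M)$. We call these *Gaussian gains*, and assume $D_M^C>0$ when we use the term. Theorems 1 and 2 hold for each fixed sequence $(g_n,c_n)$, so they need no assumption on its law.

Information is measured in nats. The letters $c$ and $C$ denote positive constants that may depend on $f$ and the noise parameters, but not on $N$, $L$ or $k$.

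## III. Information in symmetric DNNs

### A. Reduction to one variable

A *pool* consists of two rails of $m$ neurons in each layer. Before noise, the neurons of the two rails output $(1+V_n)/2$ and $(1-V_n)/2$. We call $V_n$ the amplitude, and store a bit as $V_1=\pm1$.

Let $T_n$ be the mean noisy output of the first rail minus that of the second. The rails of the next layer receive $(1+T_n)/2$ and $(1-T_n)/2$. All weights are therefore $\pm1/(2m)$, and the pool is normalized. It combines pooling with the subtraction performed by a ghost neuron [2].

The offset cancels, and (4) gives

$$T_n=g_nV_n+\varepsilon_n,\qquad V_{n+1}=h(T_n).\tag{5}$$

Given the gains and the past, $\varepsilon_n$ is a centred Gaussian with variance at most $(2a^2+\sigma^2g_n^2)/m$.

Since $h$ is odd, a negative gain only reverses the sign of every pool. We factor out this common sign and the stored bit. Then $V_1=1$, $g_n$ is replaced by $|g_n|$, and the pool is *correct* if $T_L>0$.

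### B. Amplitude and error probability

For the sigmoid (3), the recursion with $\varepsilon_n=0$ becomes linear after a change of variable. Its solution is $v_n=R_n^{-1/2}$, where

$$R_1=1,\qquad R_{n+1}=1+A_nR_n,\qquad A_n=(sg_n)^{-2}.\tag{6}$$

A run of low gains makes $R_n$ large and the amplitude small. The next lemma says that a large enough pool follows its noiseless orbit through such runs.

**Lemma 1.** *Fix the gains, and let (5) hold with $|g_n|$ for $n_0\le n\le n_1$, starting from $V_{n_0}>0$. Let $\hat v_n$ be the orbit with the same starting value and no $\varepsilon_n$, and put*

$$B=\sum_{n=n_0}^{n_1}\Big(\frac{2a^2}{g_n^2}+\sigma^2\Big)\hat v_n^{-2}.\tag{7}$$

*Let $0<\delta<1$. With probability at least $1-2e^{-\delta^2m/(8B)}$, we have $T_n>0$ and $|V_{n+1}/\hat v_{n+1}-1|\le\delta$ for all $n_0\le n\le n_1$.*

All proofs are given in Methods.

## IV. Information in arbitrarily trained DNNs

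### A. The symmetric network is optimal

Suppose that $\sigma=0$. A single pool that fills the whole width obeys

$$V_1=1,\qquad T_n=|g_n|V_n+\frac{2a}{\sqrt N}\,\xi_n,\qquad V_{n+1}=h(T_n),\tag{8}$$

with independent standard Gaussians $\xi_n$. Define $\Phi=\mathrm E\,\mathrm{sgn}\,T_L$, with the gains held fixed.

**Theorem 1.** *Let $\sigma=0$, let $f$ be S-shaped, and fix the correlated noise. For every normalized network of width $N$ and any two inputs, the two laws of $\mathbf y_L$ are at total variation distance at most $\Phi$. For even $N$, a single pool with $m=N/2$ attains $\Phi$.*

The competing network may be trained with full knowledge of the correlated noise. The pool needs no such knowledge. Its readout needs only the sign of $g_1\cdots g_L$, and nothing at all when the gains are positive. If there is no correlated noise, the uniform network $W_{ij}=1/N$ of [1] also obeys (8), so it is itself optimal.

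For $Q$ equally likely classes, it follows that every normalized network with every readout satisfies

$$\text{accuracy}\le\frac1Q+\Big(1-\frac1Q\Big)\mathrm E\,\Phi,\tag{9}$$

where the expectation is over the gains. For $Q=2$, even $N$ and positive gains, the pool attains (9).

For the sigmoid (3) and layers of exactly $N$ neurons, Theorem 1 also holds if (2) is replaced by a bound of one on the spectral norm. This is the natural constraint for passive optical connections.

### B. All four types of noise

Uncorrelated multiplicative noise can enlarge the difference between two signals. It does so only where it is not averaged. But there the additive noise is not averaged either, and it moves the neuron away from its steepest point. The balance is expressed by

$$s_*^2=\sup_{0\le r\le1,\ b\in\mathbb R}(1+\sigma^2r^2)\,\mathrm E\,f'(b+ar\xi)^2,\tag{10}$$

where $\xi$ is a standard Gaussian. Always $s\le s_*\le s\sqrt{1+\sigma^2}$. For the sigmoid (3), we show that $s_*=s$ whenever

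$$\sigma^2\le3\beta(1-6\beta)\quad\text{for some }0\le\beta\le\alpha^2a^2.\tag{11}$$

Condition (11) holds if $\sigma=0$. For the intensities $D^U_A=10^{-4}$ and $D^U_M=10^{-3}$ used in [1], it holds for all $\alpha\ge1.84$, with $\beta=6.75\times10^{-4}$.

Define the gain of the weakest run of layers by

$$\Theta=\min_{1\le i\le j\le L}\ \prod_{n=i}^j s_*|g_n|.$$

**Theorem 2.** *Fix the correlated noise. In every normalized network of width $N$, the relative entropy between the laws of $\mathbf y_L$ for any two inputs is at most*

$$C_0N\Theta^2,\qquad C_0=\frac{1+\sigma^2}{2a^2s_*^2}.\tag{12}$$

*The same bound holds for the mutual information between input and output, for every input distribution. For arbitrary weights, both statements hold with the bound $N(1+\sigma^2)\min_ng_n^2/(2a^2)$.*

### C. The cost of depth

A network *carries $k$ bits* if there are $2^k$ inputs that can be identified from $\mathbf y_L$ with average error probability at most $1/10$. The readout is arbitrary but is not told the noise. Let $N(L,k)$ be the least width of a normalized network of $L$ layers that carries $k$ bits.

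**Theorem 3.** *Let $f$ be the sigmoid (3) and assume (11). Let the gains be independent and identically distributed, with a density and with $\mathrm E(\ln|g|)^2<\infty$. Put $\lambda=\mathrm E\ln|sg|$. The following hold for all large $L$, uniformly in $k\ge1$.*

*(a) If $\lambda<0$, then $\ln\big(N(L,k)/k\big)=2|\lambda|L+O(\sqrt L)$.*

*(b) If $\lambda=0$, then $c\sqrt L\le\ln\big(N(L,k)/k\big)\le C\sqrt L$.*

*(c) Suppose that $\lambda>0$ and that some $\kappa>0$ satisfies*

$$\mathrm E|sg|^{-\kappa}=1,\qquad \mathrm E\big[|g|^{-\kappa}\,\big|\ln|g|\big|\big]<\infty.\tag{13}$$

*If $\kappa<2$, then*

$$c\,kL^{2/\kappa}\le N(L,k)\le C\,kL^{2/\kappa}.$$

*If $\kappa\ge2$, the same holds with an extra factor $(\ln L)^2$ in the upper bound. Moreover, in every normalized network of width $N$, the output laws of any two inputs are at total variation distance at most $(3/4)^{\lfloor L/L_0\rfloor}$, where $L_0=\lceil CN^{\kappa/2}\rceil$.*

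*(d) For Gaussian gains and unrestricted weights, the least width lies between $c\,kL^2$ and $C\,kL^2$. This part does not need (11).*

If (11) fails, the upper bounds on the width remain valid. The lower bounds then hold with $s_*$ in place of $s$ in the definitions of $\lambda$ and $\kappa$.

For Gaussian gains, $t\mapsto\mathrm E|sg|^{-t}$ is convex on $[0,1)$, equals one at zero with derivative $-\lambda$, and diverges as $t\to1$. Hence, whenever $\lambda>0$, condition (13) holds with some $\kappa<1$, and part (c) is tight up to a constant. As $s\to\infty$ we have $\kappa\to1$, which matches part (d). For log-normal gains, $\kappa=2\lambda/\mathrm{Var}(\ln g)$.

### D. Computation

The polynomial regime supports more than transmission. Consider layered circuits of three-input majority gates. Each input of a gate is a constant or a possibly negated value from the preceding layer. AND, OR, NOT and plain wires are special cases, so any DNN evaluated in finite precision can be written in this form.

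**Theorem 4.** *Assume the hypotheses of Theorem 3(c), except that (11) is not needed, and let $L$ be large. Every such circuit of width $k$ and depth at most $L/(C\ln L)$ can be evaluated by a normalized network of $L$ layers and width at most*

$$C\,k\,L^{2/\kappa}\,\ln L\,\ln(kL).$$

*The error probability is at most $1/100$ for each input. Input bits are supplied as pool amplitudes $\pm1$. Output bits are read as the signs of pools relative to one reference pool.*

Under (11), Theorem 3(c) shows that the exponent $2/\kappa$ cannot be lowered for networks of $L$ layers, even for the identity circuit.

## V. Discussion and Conclusion

The bounded variance found in [1] is compatible with complete loss of the input. A slope below one suppresses noise because it contracts every difference between signals, including the difference that carries the input. To retain the input at polynomial cost, the slope must exceed

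$$s_c=\exp(-\mathrm E\ln|g|).$$

This statement assumes the hypotheses of Theorem 3. For $D^C_M=10^{-3}$, the threshold is $\alpha\approx2.002$, just above the value $\alpha=2$ at which [1] observed the onset of noise accumulation.

The four noise types play different roles. Correlated additive noise cancels exactly. Under (11), the two uncorrelated intensities affect only the constants. The exponents are determined by the slope and the shared gain. With Gaussian gains, even unrestricted weights cannot give the polylogarithmic redundancy that is available under independent noise.

Theorems 1 and 2 apply at any finite size, whereas Theorem 3 is asymptotic. Its constants can be extreme. For $D_M^C=10^{-3}$, the density of the gain at zero is of order $e^{-250}$, so the limit in part (d) would never be met in practice. We expect the laws to matter for slopes close to or below $s_c$, and for stronger gain fluctuations.

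Exact optimality is proved only for one bit and $\sigma=0$. Logarithmic gaps remain for $\kappa\ge2$ and for computation. Our lower bounds also use the fact that every signal passes through every layer's gain. Skip connections, or several independent supplies per layer, fall outside them and are natural ways to seek better exponents.

## VI. Methods

### A. Proof of Lemma 1

Put $e_n=\varepsilon_n/(|g_n|\hat v_n)$ and $Y_n=V_n/\hat v_n-1$. Then $Y_{n_0}=0$ and

$$T_n=|g_n|\hat v_n\,(1+Y_n+e_n).$$

The $e_n$ are conditionally centred Gaussians, and their variance bounds sum to $B/m$. By the exponential maximal inequality for martingales, all their partial sums lie in $[-\delta/2,\delta/2]$, except with probability $2e^{-\delta^2m/(8B)}$. On this event, every sum of consecutive $e_n$ lies in $[-\delta,\delta]$.

We show by induction that $Y_n$ lies in the convex hull of the sums $e_j+\dots+e_{n-1}$ for $n_0\le j\le n$, where $j=n$ gives the empty sum. If this holds at $n$, then $|Y_n+e_n|\le\delta$, so $T_n>0$. For $t,\rho>0$, concavity and monotonicity place $h(\rho t)/h(t)$ between $1$ and $\rho$. Take $t=|g_n|\hat v_n$ and $\rho=1+Y_n+e_n$. Then $Y_{n+1}$ lies between $0$ and $Y_n+e_n$, which completes the induction. ∎

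### B. Proof of Theorem 1

**A two-point inequality.** For $t\ge t'$ we have $h(t)-h(t')\le2h\big((t-t')/2\big)$. If $t$ and $t'$ have opposite signs, this is concavity. If they have the same sign, it follows from subadditivity of $h$ on $[0,\infty)$. Hence

$$|f(z)-f(z')|\le h(|z-z'|).\tag{14}$$

**Backward induction.** For the chain (8), put $\nu=2a/\sqrt N$ and define

$$\psi_L=\mathrm{sgn},\qquad\varphi_n(v)=\mathrm E\,\psi_n(|g_n|v+\nu\xi),\qquad\psi_{n-1}=\varphi_n\circ h.$$

These functions are odd, and $\varphi_1(1)=\Phi$.

Fix a network and an event $\mathcal E$ for its last layer. Let $F_n(\mathbf x)$ be the probability of $\mathcal E$ given $\mathbf x_n=\mathbf x$, and $G_n(\mathbf y)$ its probability given $\mathbf y_n=\mathbf y$. We claim that

$$\|\mathbf y-\mathbf y'\|_\infty\le t\ \Longrightarrow\ |G_n(\mathbf y)-G_n(\mathbf y')|\le\psi_n(t),\tag{15}$$

$$\|\mathbf x-\mathbf x'\|_\infty\le v\ \Longrightarrow\ |F_n(\mathbf x)-F_n(\mathbf x')|\le\varphi_n(v).\tag{16}$$

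Statement (15) is trivial for $n=L$. By (2) and (14), statement (16) at layer $n$ implies (15) at layer $n-1$. It remains to deduce (16) from (15) at the same layer. The case $v=0$ is trivial, so let $v>0$.

Put $d=|g_n|v$ and $\mathbf e=g_n(\mathbf x-\mathbf x')/d$. Then $\|\mathbf e\|_\infty\le1$, so $\|\mathbf e\|_2^2\le N$. Therefore $a^2(\mathbb I-\mathbf e\mathbf e^{\mathsf T}/N)$ is positive semidefinite. Let $\boldsymbol\zeta$ be a centred Gaussian vector with this covariance, and let $T\sim\mathcal N(d,\nu^2)$ be independent of it.

Let $\boldsymbol\mu=g_n(\mathbf x+\mathbf x')/2+c_n\mathbf 1$. Comparing means and covariances shows that the laws of $\mathbf y_n$ given $\mathbf x$ and given $\mathbf x'$ are those of

$$\boldsymbol\mu+\tfrac12T\mathbf e+\boldsymbol\zeta\qquad\text{and}\qquad\boldsymbol\mu-\tfrac12T\mathbf e+\boldsymbol\zeta.$$

Define $\Gamma(t)=\mathrm E\,G_n(\boldsymbol\mu+\frac12t\mathbf e+\boldsymbol\zeta)$. By (15), $|\Gamma(t)-\Gamma(-t)|\le\psi_n(t)$ for $t\ge0$. The density $p$ of $T$ satisfies $p(t)\ge p(-t)$ for $t\ge0$. Hence

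$$\begin{aligned}|F_n(\mathbf x)-F_n(\mathbf x')|&=\Big|\int_0^\infty\big(\Gamma(t)-\Gamma(-t)\big)\big(p(t)-p(-t)\big)\,dt\Big|\\&\le\int_0^\infty\psi_n(t)\big(p(t)-p(-t)\big)\,dt=\mathrm E\,\psi_n(T)=\varphi_n(v).\end{aligned}$$

This proves (16). Taking $n=1$ and $v=1$ gives the upper bound.

**Attainment.** For a pool with $m=N/2$ and $\sigma=0$, the variance of $\varepsilon_n$ is exactly $\nu^2$. The pool is correct with probability $(1+\Phi)/2$ for either bit. Its two output laws are therefore at distance at least $\Phi$. ∎

To obtain (9), note that the output laws of any two classes are at distance at most $\mathrm E\Phi$, by convexity. The probability of the decision region of class $q\ne1$ is therefore at most $\mathrm E\Phi$ larger under class $q$ than under class 1. Sum over the $Q$ regions and divide by $Q$.

For the spectral norm version, replace $\|\cdot\|_\infty$ by the root mean square throughout. Inequality (14) passes to this norm by Jensen's inequality, because $h(\sqrt x)^2=s^2x/(1+s^2x)$ is concave. The pool has spectral norm one.

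### C. Proof of Theorem 2

Run the network on two inputs with the same noise. Put $\Delta_{n,i}=x_{n,i}-x'_{n,i}$ and $D_n^2=\max_i\mathrm E\Delta_{n,i}^2$. Since activations lie in $[0,1]$, we have $D_n\le1$ for every $n$.

Consider a neuron of layer $n+1$ with weights $w_j$, and put $r=\|\mathbf w\|_2\le1$. Its two preactivations differ by

$$z-z'=g_n\sum_jw_j(1+\sigma\xi^M_{n,j})\Delta_{n,j}.$$

Independence, Minkowski's inequality and (2) give

$$\mathrm E(z-z')^2=g_n^2\Big[\mathrm E\Big(\sum_jw_j\Delta_{n,j}\Big)^2+\sigma^2\sum_jw_j^2\,\mathrm E\Delta_{n,j}^2\Big]\le g_n^2(1+\sigma^2r^2)D_n^2.$$

By the Cauchy–Schwarz inequality,

$$\big(f(z)-f(z')\big)^2\le(z-z')^2\int_0^1f'\big(z'+t(z-z')\big)^2dt.$$

The uncorrelated additive noise of layer $n$ shifts $z$ and $z'$ by the same Gaussian, which has standard deviation $ar$. It does not affect $z-z'$. Averaging over this noise first, and using (10), gives

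$$D_{n+1}\le s_*|g_n|D_n.\tag{17}$$

Now fix $i\le j$. Condition on both clean states of layer $j$ and on its multiplicative noise. The two laws of $\mathbf y_j$ are then Gaussians with covariance $a^2\mathbb I$. By joint convexity, the relative entropy between the unconditioned laws is at most

$$\frac{N(1+\sigma^2)g_j^2D_j^2}{2a^2}.\tag{18}$$

Applying (17) from layer $i$ bounds this by $C_0N\prod_{n=i}^j(s_*g_n)^2$. Later layers cannot increase relative entropy, so minimizing over $i$ and $j$ gives (12).

For arbitrary weights, use (18) with $D_j\le1$. Finally, by convexity, mutual information is at most the average relative entropy between the output laws of two independent inputs. ∎

**Condition (11).** For the sigmoid (3), $f'(\frac12+z)^2=s^2(1+\alpha^2z^2)^{-3}$. This function is even and decreasing in $|z|$, so its Gaussian average is largest at $b=1/2$. For $x\ge0$ we have $(1+x)^{-3}\le1-3x+6x^2$. With $\beta$ as in (11),

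$$s^{-2}\,\mathrm E f'(b+ar\xi)^2\le\mathrm E(1+\beta r^2\xi^2)^{-3}\le1-3\beta r^2+18\beta^2r^4\le1-\sigma^2r^2.$$

Multiplying by $1+\sigma^2r^2$ gives $s_*=s$.

### D. Products of random gains

We use two classical results. Let $A_1,A_2,\dots$ be positive, independent and identically distributed, with a density and with $\mathrm E\ln A<0$. Suppose that $\mathrm EA^\theta=1$ and $\mathrm E[A^\theta|\ln A|]<\infty$ for some $\theta>0$.

- **Kesten and Goldie [15].** The series $R=1+A_1+A_1A_2+\cdots$ satisfies $\mathrm P(R>t)\sim Ct^{-\theta}$ as $t\to\infty$.
- **Iglehart [16].** As $L\to\infty$, the variable $\max_{i\le j\le L}\sum_{n=i}^j\ln A_n-\theta^{-1}\ln L$ converges in law to a Gumbel variable.

Under (13), these apply to $A_n=(sg_n)^{-2}$ with $\theta=\kappa/2$. By (6),

$$R_{n+1}=1+\sum_{i\le n}A_i\cdots A_n,\tag{19}$$

which has the law of a partial sum of $R$. Also, when $s_*=s$, we have $\Theta^{-2}=\max_{i\le j}A_i\cdots A_j$. Consequently, for all $n$, all $t>0$ and all large $L$,

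$$\mathrm P(R_n>t)\le Ct^{-\theta},\qquad\mathrm P\big(\Theta^{-2}\ge cL^{1/\theta}\big)\ge\tfrac12.\tag{20}$$

### E. Proof of Theorem 3

**Lower bounds.** By Fano's inequality, identifying $k$ uniform bits with error at most $1/4$ requires mutual information at least

$$k\ln2-h_2(1/4)-\tfrac14\ln(2^k-1)\ge k/8,$$

where $h_2$ is the binary entropy. Suppose that $\mathrm P(\Theta^{-2}\ge\Lambda)\ge1/2$ and $C_0N/\Lambda<k/8$. By Theorem 2, the conditional error exceeds $1/4$ with probability at least $1/2$, even for a readout that knows the correlated noise. The total error then exceeds $1/10$. Hence

$$N(L,k)\ge k\Lambda/(8C_0).$$

The variables $\ln A_n$ have mean $-2\lambda$ and finite positive variance. We choose $\Lambda$ in each case.

- In (a), the run of all $L$ layers and Chebyshev's inequality allow $\ln\Lambda=2|\lambda|L-C\sqrt L$.
- In (b), the central limit theorem shows that the sum of $\ln A_n$ over each half of the layers exceeds $c\sqrt L$ with probability at least $1/3$. The halves are independent, so we may take $\ln\Lambda=c\sqrt L$.
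- In (c), Eq. (20) allows $\Lambda=cL^{2/\kappa}$.
- In (d), the gain has a positive continuous density at zero. Thus $\min_n|g_n|\le C/L$ with probability at least $1/2$. The last bound of Theorem 2 gives $N\ge ckL^2$ by the same argument.

For the last assertion of (c), divide the layers into blocks of length $L_0$. Given the correlated noise, the layer states form a Markov chain. By Theorem 2 and Pinsker's inequality, a block contracts total variation by a factor at most $\min\{1,(C_0N\Theta^2/2)^{1/2}\}$, with $\Theta$ computed within the block. By (20), this factor is at most $1/2$ with probability at least $1/2$, if the constant in $L_0$ is large. These factors are independent across blocks and have mean at most $3/4$. Multiplying them proves the assertion.

**Upper bounds.** Choose $2^k$ binary words of length $12k$ such that each is at distance at least $3k$ from the others and from their complements. A greedy choice succeeds, since by Hoeffding's inequality each chosen word excludes at most a fraction $2e^{-3k/2}$ of all words.

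Store each letter in its own pool. The readout takes the signs of the $T_L$ and finds the nearest word up to complementation, which removes the common sign of the gains. It succeeds if fewer than one eighth of the pools are incorrect. If each pool is incorrect with probability at most $1/100$, Markov's inequality bounds the decoding error by $8/100$. The width is $24km$, so it remains to choose $m$.

Apply Lemma 1 to all $L$ layers with $\delta=1/2$. If $\mathrm P(B>B_0)\le1/200$, then $m=\lceil200B_0\rceil$ suffices. Since $R_n/g_n^2\le s^2R_{n+1}$,

$$B=\sum_{n\le L}\Big(\frac{2a^2}{g_n^2}+\sigma^2\Big)R_n\le(2a^2s^2+\sigma^2)\sum_{n\le L+1}R_n.\tag{21}$$

In (a) and (b), Kolmogorov's maximal inequality shows that, with probability at least $199/200$, every sum of consecutive $\ln A_n$ is at most $2|\lambda|L+C\sqrt L$. By (19) and (21), we may take

$$B_0=C(L+1)^2e^{2|\lambda|L+C\sqrt L}.$$

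In (c) with $\kappa<2$, we have $\theta<1$, and (20) gives $\mathrm E\min(R_n,t)\le Ct^{1-\theta}$. Therefore

$$\mathrm P\Big(\sum_{n\le L+1}R_n>t\Big)\le\frac1t\sum_{n\le L+1}\mathrm E\min(R_n,t)\le CLt^{-\theta},\tag{22}$$

and $B_0=CL^{2/\kappa}$ suffices. For $\kappa\ge2$, the proof of Theorem 4 below, applied to a single wire, shows that $m=\lceil CL^{2/\kappa}(\ln L)^2\rceil$ suffices.

In (d), the gain has a bounded density. Thus all $|g_n|$ exceed $c/L$ with probability at least $399/400$. Scale the pool weights by a factor of order $L$, chosen so that on this event every $A_n\le1/2$ and hence every $R_n\le2$. Also $\mathrm P(g^{-2}>t)\le Ct^{-1/2}$, so the argument of (22) gives $\sum_ng_n^{-2}\le CL^2$ with probability at least $399/400$. The first expression in (21) then allows $B_0=CL^2$. ∎

### F. Proof of Theorem 4

**Construction.** Use one pool for each of the $k$ wires, and a reference pool that holds the constant $+1$. Divide the layers into windows of length $\tau=\lceil C_2\ln L\rceil$.

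At the first step of each window, execute one layer of the circuit. The pool of a gate receives $(\pm T^{(1)}\pm T^{(2)}\pm T^{(3)})/3$ in place of its own $T$. Here the $T^{(i)}$ belong to the three input pools, the signs implement negations, and constants are taken from the reference. The row sums remain at most one.

In the other steps, each pool follows (5). Once the circuit is finished, the remaining windows use identity gates. Majority is odd, so it commutes with the common sign of the gains, which we again factor out.

**A good event for the gains.** By (20) and a union bound,

$$R^*:=\max_{n\le L+1}R_n\le C_1L^{1/\theta}$$

except with probability $1/300$, for a suitable $C_1$. Strict Jensen's inequality gives $\gamma:=\mathrm EA^{\theta/2}<1$. The product $P$ of the $A_n$ over a full window therefore satisfies

$$\mathrm P\big(C_1L^{1/\theta}P>10^{-3}\big)\le C\gamma^\tau L^{1/2}.$$

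For large $C_2$, it follows that $R^*P\le10^{-3}$ in every full window, except with a further probability $1/300$. Fix gains with these two properties.

**Induction over windows.** We maintain the following invariant. At the start $n_0$ of each window, every pool has the right sign and an amplitude of modulus between $0.9v_{n_0}$ and $1.1v_{n_0}$. It holds at $n_0=1$.

The signed average of three such amplitudes has the sign of their majority. Its modulus lies between $0.2v_{n_0}$ and $1.1v_{n_0}$, because $(0.9+0.9-1.1)/3>0.2$. The averaged noise is a centred Gaussian that obeys the same variance bound as in (5). Lemma 1 therefore applies to the window, with this modulus as the starting value.

The variable $\hat R_n=\hat v_n^{-2}$ obeys the recursion in (6), and it starts between $R_{n_0}/1.21$ and $25R_{n_0}$. Thus $\hat R_n\le25R_n$ throughout the window, and $B\le C\tau R^*$. At the end of a full window,

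$$|\hat R_n-R_n|\le24R^*P\le0.024.$$

Both quantities are at least one, so $\hat v_n/v_n\in[0.98,1.02]$. Lemma 1 with $\delta=1/20$ then restores the invariant, except with probability $2e^{-cm/(\tau R^*)}$ for each pool. In the last window it ensures that $T_L$ has the right sign.

There are $k+1$ pools and at most $L$ windows. Taking $m=\lceil C\tau L^{1/\theta}\ln(kL)\rceil$ makes the total of these failure probabilities at most $1/300$. The overall error is at most $1/100$, and the width $2(k+1)m$ is as claimed. ∎
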